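\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\DeclareMathOperator{\relu}{ReLU}

\title{Monotone and Bi-Lipschitz Networks from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wang, Dvijotham and Manchester (2024), which certifies that a feed-through residual layer is strongly monotone and Lipschitz. The original proof expands one quadratic form for each property. We show that the hypotheses, used once each, chain together into a single inequality: the nonlinear block is \emph{cocoercive}. Its sign gives monotonicity, and Cauchy--Schwarz gives the Lipschitz bound. The hypotheses and constants are unchanged, and the conclusion is strictly stronger. It implies, for instance, that a layer of distortion $\tau$ is inverted by a plain fixed-point iteration with contraction factor $(\tau-1)/(\tau+1)$.
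\end{abstract}

\section{Introduction}

A neural network that is to be run in both directions needs two guarantees: nearby inputs must give nearby outputs, and distant inputs must give distant outputs. Such \emph{bi-Lipschitz} bounds keep inverses numerically stable \citep{behrmann2021}, and they have been used to build Lyapunov functions \citep{cheng2024} and invertible dynamical models \citep{zhang2025,zhang2026}.

The BiLipNet of \citet{wang2024} obtains these bounds by alternating orthogonal maps with residual layers $\gF(x)=\mu x+\gH(x)$. Its guarantees, and those of the Polyak--\L{}ojasiewicz networks built from it, rest on Theorem~3.2 of that paper. The theorem says that one matrix equality and one matrix inequality on the weights make $\gF$ both $\mu$-strongly monotone and $\nu$-Lipschitz.

We show here that the two properties need only one computation. The matrix inequality bounds a certain scalar from below, the slope restriction on the activation bounds the same scalar from above, and the theorem follows by comparing the two bounds.

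\subsection{Contributions}
\begin{itemize}
\item We prove the theorem at full strength by one chain of inequalities (Theorem~\ref{thm:main}). The only outside facts used are the Cauchy--Schwarz and triangle inequalities.
\item We explain why one chain suffices: the conditions on the weights are exactly the diagonal-multiplier test for cocoercivity of $\gH$ (Proposition~\ref{prop:exact}).
\item We derive from the same inequality the well-posedness of the inverse model and a sharp contraction factor for computing it (Proposition~\ref{prop:inverse}).
\end{itemize}
The proof of the theorem uses neither proposition.

\subsection{Related work}

\paragraph{The original proof.} The closest work is Appendix~C.1 of \citet{wang2024}. Its monotonicity calculation passes through a lower bound proportional to the squared increment of $\gH$, but keeps only the sign of that term. A second, longer calculation then gives the Lipschitz bound. Our proof rearranges their first calculation and retains this term, with its correct coefficient $1/(\nu-\mu)$. The second calculation then becomes unnecessary. We have not found this shortening in the later literature.

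\paragraph{Quadratic constraints for neural networks.} Summing the slope inequalities of the neurons with positive weights is a standard device from robust control \citep{megretski1997}, applied to Lipschitz bounds by \citet{fazlyab2019} and \citet{revay2020}. Theorem~2 of the latter, proved by a Schur complement, yields the Lipschitz half of the present theorem when the matrix inequality is strict. Theorem~1 of \citet{revay2023} covers general quadratic input-output constraints, including cocoercivity, through a strict block matrix inequality. It does not apply to cocoercivity of $\gH$ as stated, because the input block of that matrix vanishes. For dynamical models, \citet[Lemma~1]{zhang2025} and \citet[Lemma~1]{zhang2026} deduce both bi-Lipschitz bounds from one quadratic inequality by Cauchy--Schwarz. The inequality we prove for the feed-through layer is the static form of theirs.

\paragraph{Cocoercive maps.} It is classical that a cocoercive map is monotone and Lipschitz \citep{bauschke2017}. In control theory this is the fact that output strict passivity implies finite gain \citep[Chapter~6]{khalil2002}. With one hidden layer, $\gH$ is the gradient of a convex function, and the cocoercivity of such gradients underlies the nonexpansive networks of \citet{meunier2022} and \citet{sherry2023}. A deeper block need not be a gradient, and our argument does not use convexity.

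\section{Preliminaries}

Norms and inner products are Euclidean. Given two inputs $x,x'\in\R^n$, the prefix $\Delta$ denotes the difference between the two values of a quantity, so $\Delta x=x-x'$ and $\Delta\gF=\gF(x)-\gF(x')$.

\begin{definition}
A map $\gF:\R^n\to\R^n$ is \textbf{$\mu$-strongly monotone} if $\ip{\Delta\gF}{\Delta x}\ge\mu\|\Delta x\|^2$ for every pair of inputs. It is \textbf{$\nu$-Lipschitz} if $\|\Delta\gF\|\le\nu\|\Delta x\|$ for every pair.
\end{definition}

Together these give the bi-Lipschitz bounds $\mu\|\Delta x\|\le\|\Delta\gF\|\le\nu\|\Delta x\|$, with \emph{distortion} $\tau=\nu/\mu$.

\begin{definition}
For $\gamma>0$, a map $\gH:\R^n\to\R^n$ is \textbf{$1/\gamma$-cocoercive} if $\frac1\gamma\|\Delta\gH\|^2\le\ip{\Delta\gH}{\Delta x}$ for every pair of inputs.
\end{definition}

\begin{definition}
An activation $\sigma:\R\to\R$ is \textbf{slope-restricted in $[0,1]$} if $\sigma(s)-\sigma(t)$ lies between $0$ and $s-t$ for all $s,t\in\R$.
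\end{definition}

\section{Monotone and Lipschitz layers}

We recall the architecture, state the theorem with the chain that proves it, and then compare the two proofs.

\subsection{Feed-through network}

Let $\sigma$ be slope-restricted in $[0,1]$ and act entrywise. The layer $y=\gF(x)$ of \citet{wang2024} starts from $z_0=0$ and computes
\[
z_k=\sigma(W_kz_{k-1}+U_kx+b_k)\quad(1\le k\le L),\qquad
y=\mu x+\sum_{k=1}^LY_kz_k+b_y .
\]
Stacking the hidden variables into $z\in\R^m$ gives
\begin{equation}\label{eq:net}
v=Wz+Ux+b,\qquad z=\sigma(v),\qquad y=\mu x+Yz+b_y .
\end{equation}
Here $U$ and $b$ stack the $U_k$ and $b_k$, and $Y=[\,Y_1\ \cdots\ Y_L\,]$. The matrix $W$ has the blocks $W_2,\dots,W_L$ just below its block diagonal and zeros elsewhere. The nonlinear block is $\gH(x)=Yz+b_y$.

\subsection{SDP conditions and cocoercivity}

The following is Theorem~3.2 of \citet{wang2024}, with cocoercivity added to the conclusion. Its hypothesis is a semidefinite programming (SDP) condition on the weights.

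\begin{theorem}\label{thm:main}
Let $\nu>\mu>0$ and $\gamma=\nu-\mu$. Suppose that a diagonal matrix $\Lambda$ with positive diagonal entries satisfies
\begin{equation}\label{eq:sdp}
Y=U^\top\Lambda,\qquad 2\Lambda-\Lambda W-W^\top\Lambda\succeq\frac2\gamma Y^\top Y .
\end{equation}
Then $\gH$ is $1/\gamma$-cocoercive, and $\gF$ is $\mu$-strongly monotone and $\nu$-Lipschitz.
\end{theorem}

With $h=\Delta\gH=Y\Delta z$, the whole computation is
\begin{equation}\label{eq:chain}
\boxed{\ \tfrac1\gamma\|h\|^2\;\le\;\ip{\Lambda\Delta z}{\Delta z-W\Delta z}\;\le\;\ip{\Lambda\Delta z}{U\Delta x}\;=\;\ip{h}{\Delta x}.\ }
\end{equation}
The three steps are the matrix inequality, the slope restriction and the matrix equality. The two ends give $\ip{h}{\Delta x}\ge0$ and $\|h\|\le\gamma\|\Delta x\|$, and adding $\mu\Delta x$ to $h$ gives the bounds for $\gF$. The complete proof is in Appendix~\ref{app:main}.

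\begin{remark}
The conclusion is strictly stronger than the original one. Cocoercivity of $\gH$ can be written as $\ip{\Delta y-\mu\Delta x}{\nu\Delta x-\Delta y}\ge0$, which is the strong input-output monotonicity of \citet{zhang2025}. If $J$ is a quarter turn of $\R^2$, then $x\mapsto\mu x+\sqrt{\nu^2-\mu^2}\,Jx$ is $\mu$-strongly monotone and $\nu$-Lipschitz. However, for $\Delta x\ne0$ its increment $h$ is nonzero and orthogonal to $\Delta x$, so it violates \eqref{eq:chain}.
\end{remark}

\begin{example}\label{ex:relu}
Take $n=m=1$, $W=0$, $U=1$, $Y=\Lambda=\gamma$, zero biases and $\sigma=\relu$. Then \eqref{eq:sdp} holds, and $\gF(x)=\mu x+\gamma\relu(x)$ has slopes $\mu$ and $\nu$, so the constants are sharp. Moreover, none of the three steps of \eqref{eq:chain} uses a dispensable hypothesis. Doubling $Y$ and $\Lambda$ violates only the matrix inequality. Doubling $\sigma$ violates only the slope restriction. Doubling $U$ violates only the matrix equality. Each change produces the slope $\mu+2\gamma>\nu$.
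\end{example}

\subsection{Comparison with the original proof}

\citet{wang2024} introduce a diagonal matrix of secant slopes to show that $\Gamma=\ip{\Lambda\Delta z}{\Delta v-\Delta z}$ is nonnegative. They then expand the two expressions
\[
\ip{h}{\Delta x}-\Gamma
\qquad\text{and}\qquad
\gamma\|\Delta x\|^2-\tfrac1\gamma\|h\|^2-2\Gamma
\]
and prove each nonnegative, the second by completing a square. The network equations, both parts of \eqref{eq:sdp} and the sign of $\Gamma$ are each used twice. In \eqref{eq:chain} each is used once. There is no slope matrix, no auxiliary expression to choose and no square to complete. The Lipschitz bound is read off without returning to the weights.

The reason for the saving is that \eqref{eq:sdp} encodes a single property. The usual multiplier test for cocoercivity asks that $\ip{h}{\Delta x}-\frac1\gamma\|h\|^2\ge\Gamma$, with $\Delta x$ and $\Delta z$ treated as independent vectors $\xi$ and $\zeta$.

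\begin{proposition}\label{prop:exact}
For a given positive diagonal $\Lambda$, Condition~\eqref{eq:sdp} is equivalent to
\begin{equation}\label{eq:test}
\ip{Y\zeta}{\xi}-\tfrac1\gamma\|Y\zeta\|^2\ \ge\ \ip{\Lambda\zeta}{W\zeta+U\xi-\zeta}
\qquad\text{for all }\xi\in\R^n,\ \zeta\in\R^m .
\end{equation}
\end{proposition}

\section{Model inverse via contraction}

Eliminating $x$ from \eqref{eq:net} gives the implicit inverse model
\begin{equation}\label{eq:inv}
z=\sigma\Bigl(\bigl(W-\tfrac1\mu UY\bigr)z+\tfrac1\mu U(y-b_y)+b\Bigr),\qquad
x=\tfrac1\mu(y-b_y-Yz).
\end{equation}
Proposition~4.1 of \citet{wang2024} states, in rescaled variables, that this system has a unique solution. Their proof appeals to a well-posedness theorem for equilibrium networks \citep{revay2020}. With \eqref{eq:chain} in hand, the contraction mapping theorem is enough.

\begin{proposition}\label{prop:inverse}
Under the hypotheses of Theorem~\ref{thm:main}, fix $y\in\R^n$ and let $\gT_\alpha(x)=x-\alpha(\gF(x)-y)$. For $\alpha=2/(\mu+\nu)$, the map $\gT_\alpha$ is a contraction with factor
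\[
q=\frac{\nu-\mu}{\nu+\mu}=\frac{\tau-1}{\tau+1}.
\]
Consequently $\gF$ is a bijection, the iterates of $\gT_\alpha$ converge to $\gF^{-1}(y)$, and \eqref{eq:inv} has exactly one solution. For the layer of Example~\ref{ex:relu}, no $\alpha$ gives a contraction factor below $q$.
\end{proposition}

\begin{remark}
This step size and factor are the classical ones for gradient descent on a smooth strongly convex function \citep{nesterov2004}. The forward step method in \citet{wang2024} uses $\alpha=\mu/\nu^2$, which has contraction factor $1-1/\tau^2$ on Example~\ref{ex:relu}. The worst-case number of forward steps needed to reach relative error $\varepsilon$ thus falls from order $\tau^2\log(1/\varepsilon)$ to order $\tau\log(1/\varepsilon)$. We make no comparison with the three-operator solver of that paper.
\end{remark}

\section{Conclusion}

The SDP conditions behind the BiLipNet are a test for cocoercivity of its nonlinear block. One chain of inequalities verifies this property. Strong monotonicity, the Lipschitz bound and a contractive inversion scheme all follow from it.

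\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix two inputs and put $h=Y\Delta z$. Each coordinate $(\Delta z)_i$ lies between $0$ and $(\Delta v)_i$, so $(\Delta z)_i^2\le(\Delta z)_i(\Delta v)_i$. Hence
\begin{align*}
\tfrac1\gamma\|h\|^2
&\le\ip{\Lambda\Delta z}{\Delta z-W\Delta z}
&&\text{(the inequality in \eqref{eq:sdp}, evaluated at $\Delta z$ and halved)}\\
&\le\ip{\Lambda\Delta z}{\Delta v-W\Delta z}
&&\text{(coordinatewise, as $\Lambda$ is positive diagonal)}\\
&=\ip{h}{\Delta x}
&&\text{($\Delta v-W\Delta z=U\Delta x$ and $U^\top\Lambda=Y$).}
\end{align*}
This is cocoercivity of $\gH$. It gives $\ip{h}{\Delta x}\ge0$ and, by Cauchy--Schwarz, $\|h\|\le\gamma\|\Delta x\|$. Since $\Delta y=\mu\Delta x+h$, we get $\ip{\Delta y}{\Delta x}\ge\mu\|\Delta x\|^2$ and $\|\Delta y\|\le(\mu+\gamma)\|\Delta x\|=\nu\|\Delta x\|$. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}

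The left side of \eqref{eq:test} minus the right side equals
\[
\ip{(Y-U^\top\Lambda)\zeta}{\xi}
+\tfrac12\,\zeta^\top\Bigl(2\Lambda-\Lambda W-W^\top\Lambda-\tfrac2\gamma Y^\top Y\Bigr)\zeta .
\]
For fixed $\zeta$ this is affine in $\xi$. It is therefore nonnegative for all $\xi$ exactly when $(Y-U^\top\Lambda)\zeta=0$ and the second term is nonnegative. Requiring this for every $\zeta$ is Condition~\eqref{eq:sdp}. \qed

\subsection{Proof of Proposition~\ref{prop:inverse}}

For $\alpha=2/(\mu+\nu)$ we have $1/\alpha-\mu=\gamma/2$, so $\Delta\gT_\alpha=\alpha\bigl(\frac\gamma2\Delta x-h\bigr)$. By \eqref{eq:chain},
\[
\bigl\|\tfrac\gamma2\Delta x-h\bigr\|^2
=\tfrac{\gamma^2}{4}\|\Delta x\|^2-\gamma\ip{h}{\Delta x}+\|h\|^2
\le\tfrac{\gamma^2}{4}\|\Delta x\|^2 .
\]
Thus $\gT_\alpha$ is a contraction with factor $\alpha\gamma/2=q<1$. A contraction of $\R^n$ has exactly one fixed point, and all its orbits converge to that point. The fixed points of $\gT_\alpha$ are the solutions of $\gF(x)=y$, so $\gF$ is a bijection.

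For the given $y$, a pair $(x,z)$ solves \eqref{eq:inv} if and only if it solves \eqref{eq:net}. This holds exactly when $x=\gF^{-1}(y)$ and $z$ is the result of the forward pass at $x$. So \eqref{eq:inv} has exactly one solution.

Finally, in Example~\ref{ex:relu} the map $\gT_\alpha$ has slopes $1-\alpha\mu$ and $1-\alpha\nu$ for any real $\alpha$. Since $\nu(1-\alpha\mu)-\mu(1-\alpha\nu)=\nu-\mu$, one of these slopes has absolute value at least $(\nu-\mu)/(\nu+\mu)=q$. \qed

\end{document}
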